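# Direction control of bilinear systems from eigenvectors alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider switching among finitely many linear systems in $\mathbb R^n$ whose spectra and eigenvectors are in general position. We ask when the ordered eigenvectors force controllability on the sphere for all eigenvalues satisfying the LARC, and give a sufficient test by signs of determinants. Under this test any two directions are joined by at most $2n^3$ arcs, and by at most $5n$ arcs if one spectrum is real and non-resonant. The test is also necessary for $n\le3$. For every $n\ge4$, no test by signs of determinants of eigenvectors is both necessary and sufficient.

## Introduction and Statement of Results

A bilinear control system in $\mathbb R^n$, $n\ge2$, has the form
$$\dot x=A(u)x,\qquad u\in U,\tag{1}$$
where $A(u)$ is affine in $u$. The direction $q=x/|x|$ obeys the **projected** system
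$$\dot q=A(u)q-(A(u)q,q)\,q\tag{2}$$
on the unit sphere. Fix $N\ge2$ control values $u_a$ and put $A_a=A(u_a)$. An **arc** is a piece of trajectory on which the control equals one of these values. Following Choque and Marenitch [CM], we call the subsystem $A_1,\dots,A_N$ **complete** if finitely many arcs lead from any point of the sphere to any other. In that case (2) is controllable, whatever the rest of $U$ may be.

For $n=3$ and open $U$, the paper [CM] derives controllability from incidence relations among spherical triangles spanned by eigenvectors. The eigenvalues enter these relations only through their order. This suggests a question.

*Which configurations of ordered eigenvectors force completeness regardless of the eigenvalues, and do they also bound the number of switchings?*

We assume throughout the generality conditions G1 and G2 of Section 1. The ordered eigenvectors of $A_a$ form its **frame**. Frames **force controllability** if every subsystem with these frames which satisfies the Lie algebra rank condition (LARC) is complete.

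For real frames our test reads as follows. For $0<k<n$, let $V^a_k$ be spanned by the $k$ leading eigenvectors of $A_a$, and $W^a_k$ by the others. The level $k$ is **twisted** if these spaces cannot be oriented so that all the sums $V^b_k\oplus W^a_k$ are positively oriented. A level which separates a conjugate pair of eigenvalues also counts as twisted. We prove the following.

- If all levels are twisted, the frames force controllability, and $2n^3$ arcs suffice. If moreover one spectrum is real with rationally independent gaps, $5n$ arcs suffice (Theorem A). This order is optimal, since fewer than $n-1$ arcs reach only a set of measure zero.
- If all levels are twisted, one frame is real, and the operators generate $\mathfrak{sl}(n,\mathbb R)$, then every element of $SL(n,\mathbb R)$ is a product of $4n^4$ factors $e^{tA_a}$ with $t\ge0$ (Theorem B).
- For $n\le3$, frames force controllability if and only if all levels are twisted. For $n=3$, at most four of the frames are needed, and four is sharp (Theorem C).
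- For every $n\ge4$ there are two pairs of real frames with the same signs of all determinants of eigenvectors, of which only one forces controllability (Theorem D).

We do not describe all forcing frames for $n\ge4$, and we do not claim that the orders $n^3$ and $n^4$ are optimal.

The planar case is well understood; see [BGRS] and [Ab]. In higher dimensions the classical explicit conditions [JK] use unbounded controls. The closest general result rests on the flag type of San Martin and Tonelli [ST]. Castelani, Cossich, Santana and Viscovini [CCSV] show that a connected semigroup with interior points in $SL(n,\mathbb R)$ is the whole group exactly when it preserves no proper nonzero closed convex cone in any $\Lambda^k\mathbb R^n$, $0<k<n$. Topological obstructions to a proper flag type are used in [SS].

Kousoulidis and Forni [KF] observe that a strictly invariant cone in $\mathbb R^n$ requires consistent orientations of the dominant eigenvectors. They also observe that raising the dominant eigenvalues makes a suitable cone invariant. Their first observation, applied to exterior powers and combined with [CCSV], would give Theorem B without a bound on the number of factors. Their second is the device behind necessity in Theorem C.

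Our main contributions are therefore the bounds depending on $n$ alone, and the failure of every sign test from dimension four on. Controllability by itself gives no such bounds: two rotations of $S^2$ about nearly equal axes need arbitrarily many arcs. For orders of generation of three-dimensional groups, with times of both signs, see [L] and [KL]. Our bounds come from passages near saddles, as do the triangles in [CM]. Each twisted level raises by one the dimension of a linear subspace lying in the closure of the reachable set.

## 1. Frames and sign conditions

Let $\mathfrak g$ be the Lie algebra generated by the traceless parts of the $A_a$. The **LARC** means that $\mathfrak gx+\mathbb Rx=\mathbb R^n$ for all $x\ne0$. Our standing assumptions play the role of CC3 and CC4 in [CM].

**G1. The eigenvalues of each $A_a$ are simple, and two of them have the same real part only if they are conjugate.**

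We number the eigenvalues $\lambda^a_1,\dots,\lambda^a_n$ by *decreasing* real part. The frame of $A_a$ is the corresponding list of eigenvectors $E^a_1,\dots,E^a_n\in\mathbb C^n$, up to scalar factors and the order within conjugate pairs. It is **real** if the spectrum is real.

**G2. For $a\ne b$, any $n$ of the $2n$ vectors $E^a_i,E^b_j$ are linearly independent over $\mathbb C$.**

The first lemma is standard; compare [JK].

**Lemma 1.** *If the differences $\lambda^1_i-\lambda^1_j$, $i\ne j$, are pairwise distinct, then $\mathfrak g=\mathfrak{sl}(n,\mathbb R)$. This can be achieved by an arbitrarily small change of $A_1$ which keeps its frame.*

*Proof.* Work in the first frame. The complexification of $\mathfrak g$ is invariant under $\operatorname{ad}A_1$, so it contains the matrix unit at each off-diagonal position where $A_2$ is nonzero. By G2, no proper nonzero coordinate subspace is $A_2$-invariant. These positions therefore form a strongly connected directed graph, and brackets give all of $\mathfrak{sl}(n,\mathbb C)$.

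The real operators diagonal in the frame are a real form of the complex diagonal matrices. Hence each coincidence of differences defines a proper subspace of them. ∎

The frame $a$ **splits** at level $k$ if $\operatorname{Re}\lambda^a_k>\operatorname{Re}\lambda^a_{k+1}$. Then $\mathbb R^n=V^a_k\oplus W^a_k$, where the summands are the real invariant subspaces of the first $k$ and the last $n-k$ eigenvalues. We allow the trivial splittings $k=0,n$, but "all levels" means $0<k<n$.

Fix $k$. For each frame that splits there, choose generators $v_a$ of $\Lambda^kV^a_k$ and $w_a$ of $\Lambda^{n-k}W^a_k$. Put
$$\ell_a(\xi)=\frac{\xi\wedge w_a}{v_a\wedge w_a}\quad(\xi\in\Lambda^k\mathbb R^n),\qquad p_{ab}=\ell_a(v_b).$$
By G2 the numbers $p_{ab}$ are nonzero. For real frames we may take
$$p_{ab}=\frac{\det(E^b_1,\dots,E^b_k,E^a_{k+1},\dots,E^a_n)}{\det(E^a_1,\dots,E^a_n)}.\tag{3}$$
As $t\to\infty$,
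$$e^{-t(\lambda^a_1+\dots+\lambda^a_k)}\,e^{tA_a}\xi\longrightarrow\ell_a(\xi)\,v_a.\tag{4}$$

The level $k$ is **orientable** if all frames split there and the signs of the $v_a$ can be chosen to make all $p_{ab}$ positive. Otherwise it is **twisted**. For two split frames, twisted means $p_{12}p_{21}<0$.

**Example.** Two real frames can be twisted at all levels in every dimension. Take $E^1_i=(1,x_i,\dots,x_i^{n-1})$ and $E^2_i=(1,y_i,\dots,y_i^{n-1})$, with $x_i=2i$ and $y_i=2i+3$. Vandermonde's formula gives G2 and
$$p_{12}p_{21}=\prod_{i\le k<j}\frac{(x_j-y_i)(y_j-x_i)}{(x_j-x_i)(y_j-y_i)}.$$
Exactly one factor is negative, namely that with $(i,j)=(k,k+1)$.

**Lemma 2.** *Let the level $k$ be twisted, and fix an index $a$.*

*(i) If all frames split at $k$, there are $b,c$ with $p_{ab}p_{cb}p_{ac}<0$. The level is then already twisted for the frames $a,b,c$, and*
$$t\mapsto\ell_a(e^{tA_c}v_b)\quad\text{takes both signs on }[0,\infty).\tag{5}$$

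*(ii) Let the frame $a$ be real, and suppose the frame $c$ does not split at $k$. If $\xi$ is a wedge of $k$ distinct eigenvectors of $A_a$, then $\ell_a(e^{tA_c}\xi)$ takes both signs on $[0,\infty)$.*

*Proof.* (i) Choose the signs of the $v_b$, $b\ne a$, so that all $p_{ab}>0$. Since the level is twisted, some $p_{cb}$ is negative. The triple product does not depend on the signs of the generators, so the level is twisted for $a,b,c$. The function in (5) starts at $p_{ab}$, and by (4) it eventually has the sign of $p_{cb}p_{ac}$.

(ii) Expand $\xi$ in wedges of eigenvectors of $A_c$. Exactly two exponents have maximal real part: $\lambda^c_1+\dots+\lambda^c_k$, which is not real, and its conjugate. Their coefficients in $\ell_a(e^{tA_c}\xi)$ are products of minors which are nonzero by G2. So the leading term oscillates. ∎

**Lemma 3.** *For $n\ge3$, a family twisted at all levels contains such a family with at most $2n-2$ frames. This bound is sharp.*

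*Proof.* Take a minimal subfamily; we may suppose it has at least four members. Call a frame essential for a level if deleting it makes that level orientable. Every frame is essential for some level.

A level at which some frame does not split has at most one essential frame. If any other level had three, we could apply Lemma 2(i) with a fourth index $a$. This would give a twisted subfamily omitting one of the three, which is impossible. So each level has at most two essential frames, and the bound follows.

For sharpness, make two frames for each $k$ from the standard basis, replacing $(e_k,e_{k+1})$ by
$$(e_k+2e_{k+1},\ e_k+4e_{k+1})\quad\text{or}\quad(e_k+5e_{k+1},\ e_k+7e_{k+1}).$$
At level $k$ all the other frames have the standard splitting. By (3), these two frames form a twisted pair, while each of them is orientable together with the standard splitting. Thus no frame can be deleted. A small perturbation gives G2 and keeps these signs. ∎

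## 2. Dynamics near saddles

Adding a scalar to $A_a$ does not change (2), so in Sections 2–4 we take the $A_a$ traceless. Let $S_m$ be the set of products of $m$ factors $e^{tA_a}$ with $t\ge0$. Zero times are allowed, so $S_m\subset S_{m+1}$. Fix an initial direction $q$ and put
$$K_m=\overline{\{\rho\,gq:\ \rho\ge0,\ g\in S_m\}}.$$
These are closed cones, not necessarily convex, and $S_lK_m\subset K_{m+l}$. A limit of $k$-dimensional subspaces contained in $K_m$ is again contained in $K_m$.

The next lemma is a linear form of the inclination lemma [PM].

**Lemma 4.** *Let $A=A_a$ split at a level $k$, $0\le k<n$, with summands $V,W$. Suppose that a smooth map with values in $K_m$ meets $W$ transversally at a point $x\ne0$. Then $y+V\subset K_{m+1}$ for every limit point $y$ of $e^{tA}x/|e^{tA}x|$ as $t\to\infty$.*

*Proof.* By transversality, for small $v\in V$ the cone $K_m$ contains a point $x+v+\psi(v)$ with $\psi(v)\in W$ and $|\psi(v)|\le C|v|$. Put
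$$r_t=|e^{tA}x|,\qquad\delta_t=\|e^{tA}|_W\|\,\|e^{-tA}|_V\|.$$
The spectral gap gives $\delta_t\to0$. For $u\in V$, the vector $v_t=r_te^{-tA}u$ has norm at most $\delta_t|x||u|$. So for large $t$ the cone $K_{m+1}$ contains
$$r_t^{-1}e^{tA}\bigl(x+v_t+\psi(v_t)\bigr)=r_t^{-1}e^{tA}x+u+O(\delta_t).$$
Pass to the limit. ∎

A real spectrum is **non-resonant** if its gaps $\lambda_i-\lambda_{i+1}$ are linearly independent over $\mathbb Q$. For such a spectrum, a change of sign can replace transversality.

**Lemma 5.** *Let $A_1$ have real non-resonant spectrum. Let $\xi(s)$ be an analytic path of nonzero decomposable $k$-vectors whose subspaces lie in $K_m$. If $\ell_1(\xi(s))$ takes both signs, then $K_{m+1}$ contains the span of some $k+1$ eigenvectors of $A_1$.*

*Proof.* Write $e_i=E^1_i$ and $\lambda_I=\sum_{i\in I}\lambda^1_i$, and let $e_I$ be the corresponding wedges. Place a zero of odd order of $\ell_1(\xi(s))$ at $s=0$. Omitting the coordinates which vanish identically, write
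$$\xi(s)=\sum_Ic_Is^{\nu_I}(1+O(s))\,e_I,\qquad c_I\ne0.$$
The order $\nu_{\{1,\dots,k\}}$ is odd, and $\min\nu_I=0$.

Consider the piecewise linear function
$$f(\mu)=\max_I(\lambda_I-\mu\nu_I),\qquad\mu>0.$$
Its slope is odd for small $\mu$ and zero for large $\mu$. Choose a corner $\mu$ at which the slope jumps by an odd integer.

Exactly two sets attain the maximum there. Indeed, non-resonance makes the $\lambda_I$ distinct, so maximizers have distinct $\nu_I$. If there were three, one of their $\lambda_I$ would be a rational convex combination of the other two. By non-resonance the indicator vectors of the three sets would satisfy the same relation. This is impossible for distinct vertices of a cube.

Call the maximizers $I,J$; then $\nu_I-\nu_J$ is odd. For every real $\tau\ne0$,
$$e^{-tf(\mu)}e^{tA_1}\xi(\tau e^{-\mu t})\longrightarrow c_I\tau^{\nu_I}e_I+c_J\tau^{\nu_J}e_J .$$
The limit is decomposable, so $I$ and $J$ differ by a single exchange of indices $i,j$. Also $\tau^{\nu_I-\nu_J}$ takes every nonzero real value. Hence, for every $\rho\ne0$, the cone $K_{m+1}$ contains the span of $e_i+\rho e_j$ and the $e_l$, $l\in I\cap J$. The union of these subspaces is dense in the span of the $e_l$, $l\in I\cup J$. ∎

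## 3. Complete subsystems. The number of arcs

We use Krener's theorem [K] in the following form. *If analytic vector fields satisfy the rank condition on an $r$-dimensional manifold, then the set reached from any point by $r$ arcs of arbitrarily small total duration has interior points.*

Applied to the reversed system on the sphere, it shows that every target can be reached from some open set by $n-1$ arcs. Thus, under the LARC,
$$K_m=\mathbb R^n\ \Longrightarrow\ \text{every direction is reached from $q$ by $m+n-1$ arcs.}\tag{6}$$

Next let $G$ be the connected group with Lie algebra $\mathfrak g$, and put $d=n^2-1$. By the same theorem, $S_d$ contains open subsets of $G$ arbitrarily near the identity. Let $F$ be a smooth map into $\mathbb R^n\setminus\{0\}$ and $W$ a linear subspace. Under the LARC the map $(h,z)\mapsto hF(z)$ is transversal to $W$, because at a point of $W$ the radial direction lies in $W$. By Sard's theorem, $hF$ is transversal to $W$ for almost every $h\in G$. So finitely many such requirements can be met by one $h\in S_d$, as near the identity as we wish. We call this $h$ **generic**.

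**Lemma 6.** *Assume the LARC. Suppose that at each level either some frame does not split, or all frames split and (5) holds for some $a,b,c$. Then any two directions are joined by at most $2n^3$ arcs.*

*Proof.* Let $K_m$ contain a subspace $V$ of dimension $k$, $0<k<n$. We show that $K_{m+2d+3}$ contains one of dimension $k+1$.

**Step of the first type: some frame $a$ does not split at $k$.** It then splits at $k-1$ and $k+1$. For generic $h$,
$$hV\cap W^a_{k+1}=0,\qquad hV+W^a_{k-1}=\mathbb R^n.$$
So $hV$ meets $W^a_{k-1}$ transversally at a point $x\notin W^a_{k+1}$. The limit directions of $e^{tA_a}x$ fill the unit circle of the plane $V^a_{k+1}\cap W^a_{k-1}$. Lemma 4 at level $k-1$ gives $V^a_{k+1}\subset K_{m+d+1}$.

**Step of the second type: (5) holds.** For generic $h$ we have $hV\cap W^b_k=0$, so (4) gives $V^b_k\subset K_{m+d+1}$. Put
$$F(t,z)=e^{tA_c}z,\qquad t>0,\quad z\in V^b_k\setminus\{0\}.$$
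Choose a generic $h'$ so near the identity that $\ell_a(h'e^{tA_c}v_b)$ still takes both signs. This function vanishes at some $t>0$, so $h'F$ meets $W^a_k$, and does so transversally. Both $h'F$ and $-h'F$ take values in $K_{m+2d+2}$. By Lemma 4, $K_{m+2d+3}$ contains $\pm y+V^a_k$ for a unit vector $y\in W^a_k$. Being a closed cone, it contains $\mathbb Ry+V^a_k$.

To start the induction we show that $K_{d+3}$ contains a line. Suppose some frame $a$ does not split at level 1. Choose a generic $h$ with $hq\notin W^a_2$; the flow of $A_a$ then gives $V^a_2\subset K_{d+1}$. Otherwise take $a,b,c$ from (5) at level 1, and choose $hq\notin W^b_1$. Then $K_{d+1}$ contains $v_b$ or $-v_b$, so $\ell_a$ takes both signs on $K_{d+2}$. By (4), $K_{d+3}$ contains both $v_a$ and $-v_a$.

By (6), the number of arcs needed is at most
$$(d+3)+(n-1)(2d+3)+(n-1)=2n^3-n^2+2n\le2n^3.\qquad∎$$

**Theorem A.** *Let the frames satisfy G1, G2 and be twisted at all levels.*

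*(i) For all eigenvalues satisfying the LARC, any two directions are joined by at most $2n^3$ arcs. In particular, the frames force controllability.*

*(ii) If one operator has real non-resonant spectrum, then the LARC holds and $5n$ arcs suffice.*

*Proof.* Part (i) follows from Lemmas 2(i) and 6.

For (ii), let the non-resonant operator be $A_1$. Lemma 1 gives the LARC. Suppose that $K_m$ contains the span $V$ of $k$ eigenvectors of $A_1$, $0<k<n$. We find in $K_{m+3}$ a path of subspaces to which Lemma 5 applies.

If some frame $c$ does not split at $k$, take $e^{tA_c}V$ and use Lemma 2(ii). Otherwise take $b,c$ from Lemma 2(i) with $a=1$. By G2 and (4), $V^j_k\subset K_{m+1}$ for all $j\ne1$, and hence $V^1_k\subset K_{m+2}$. So the path $e^{tA_c}V^b_k$ lies in $K_{m+3}$, and $\ell_1$ changes sign along it by (5). In both cases Lemma 5 shows that $K_{m+4}$ contains the span of $k+1$ eigenvectors of $A_1$.

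To start, note that the direction of $e^{tA_1}q$ converges to an eigenvector of $A_1$, which therefore lies in $K_1$. The construction of the path, applied to this one vector, shows that $\ell_1$ at level 1 takes both signs on $K_4$. So $V^1_1\subset K_5$ by (4).

It follows that $K_{5+4(n-1)}=\mathbb R^n$, and (6) gives $5n$ arcs. ∎

## 4. Complete subsystems. Products in the group

In this section $\mathfrak g=\mathfrak{sl}(n,\mathbb R)$, so $G=SL(n,\mathbb R)$, and $A=A_1$ is diagonal with $\lambda_1>\dots>\lambda_n$. Let $U^+$ and $U^-$ be the upper and lower unitriangular groups.

By the Bruhat decomposition, each element of $G$ has the form $u^-wu^+$ with $u^\pm\in U^\pm$ and $w$ a monomial matrix. The elements for which $w$ represents a given permutation form a submanifold, its **cell**. The codimension of the cell is the number of inversions of the permutation. We also use the factorization $G=U^-U^+U^-U^+$ from [VSS].

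Let $O_m$ be the interior of $S_{m-1}$. The next lemma is a quantitative form of an idea behind the Weyl group of a semigroup in [ST].

**Lemma 7.** *Let $u_i^-w_iu_i^+\in O_{m_i}$ for $i=1,\dots,r$. There is $T$ such that, for all $t_1,\dots,t_{r-1}\ge T$,*
$$u_1^-\,w_1e^{t_1A}w_2\cdots e^{t_{r-1}A}w_r\,u_r^+\in O_{m_1+\dots+m_r}.$$

*Proof.* The matrices
$$\epsilon_i^-=e^{t_iA}u_{i+1}^-e^{-t_iA},\qquad\epsilon_i^+=e^{-t_iA}u_i^+e^{t_iA}$$
tend to the identity as $t_i\to\infty$. Put $\epsilon_0^+=\epsilon_r^-=1$. When all the times are large,
$$g_i=(\epsilon_{i-1}^+)^{-1}u_i^-\,w_i\,(\epsilon_i^-)^{-1}u_i^+\in O_{m_i}.$$
Since $(\epsilon_i^-)^{-1}u_i^+e^{t_iA}(\epsilon_i^+)^{-1}u_{i+1}^-=e^{t_iA}$, the product $g_1e^{t_1A}g_2\cdots g_r$ is the required matrix. ∎

**Theorem B.** *Let $A_1,\dots,A_N$ satisfy G1, G2 and generate $\mathfrak{sl}(n,\mathbb R)$. Suppose that all levels are twisted and that $A_1$ has real spectrum. Then $S_{4n^4}=SL(n,\mathbb R)$.*

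*Proof.* The leading principal minor $\Delta_k(g)=\ell_1(gv_1)$ takes both signs on $S_2$. If some frame does not split at $k$, this is Lemma 2(ii). Otherwise take $b,c$ from Lemma 2(i) with $a=1$. For large $t$, the minors of $e^{tA_b}$ and $e^{tA_c}e^{tA_b}$ have the signs of $p_{1b}p_{b1}$ and $p_{1c}p_{cb}p_{b1}$, which are opposite.

Choose a connected open set $\Omega\subset S_d$ near the identity. Then $\Omega S_2$ is open and connected, and $\Delta_k$ takes both signs on it. Both properties survive the removal of all cells of codimension at least two. So $\Delta_k$ vanishes at a point of $\Omega S_2$ lying in a cell of codimension at most one. This must be the cell of the transposition $(k,k+1)$, which therefore meets $O_{n^2+2}$.

By Lemma 7, the cell of a permutation with $l\ge1$ inversions meets $O_{l(n^2+2)}$. Take such an element $g_0$ for the order-reversing permutation, with monomial part $w$. Take another, $g_1$, for the cycle $(1\,2\,\dots\,n)$, with monomial part $c$. Here $l=n(n-1)/2$ and $l=n-1$ respectively.

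Since $U^-w=wU^+$, either one of the unitriangular factors of $g_0$ can be prescribed arbitrarily. Fix $u^\pm\in U^\pm$, and apply Lemma 7 to $g_0,g_1,\dots,g_1,g_0$ with $n$ copies of $g_1$. We obtain $T$ such that
$$u^-\,we^{t_0A}ce^{t_1A}\cdots ce^{t_nA}w\,u^+\in S_L,\qquad L=2n(n-1)(n^2+2)\le2n^4,$$
whenever all $t_i\ge T$. The middle factor equals $D\exp\bigl(\sum_{i=0}^nt_iB_i\bigr)$. Here $D=wc^nw$ and all the $B_i$ are diagonal, and $B_1,\dots,B_n$ are the cyclic shifts of $w^{-1}Aw$.

These $n$ shifts sum to zero. They also span the traceless diagonal matrices, because for each $n$-th root of unity $\zeta\ne1$ the number
$$(1-\zeta)\sum_{j=1}^n\lambda_j\zeta^{j-1}=\sum_{j=1}^{n-1}(\lambda_j-\lambda_{j+1})(1-\zeta^j)$$
has positive real part. Hence the sums $\sum t_iB_i$ with $t_i\ge T$ cover all traceless diagonal matrices.

In particular, the middle factor can be made equal to the diagonal matrix $\varepsilon$ of signs of $D$. Thus $S_L\supset U^-\varepsilon U^+$, and $S_{2L}\supset U^-U^+U^-U^+=G$. ∎

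## 5. The converse. Dimensions two and three

**Theorem C.** *For $n\le3$ and frames satisfying G1, G2, the following are equivalent:*

*(i) all levels are twisted;*

*(ii) every subsystem with these frames is complete;*

*(iii) the frames force controllability.*

*For $n=3$, every forcing family contains a forcing family of at most four frames, and four cannot be replaced by three.*

*Proof.* Assume (i). By Theorem A, to get (ii) we need only check the LARC. By G2 the complexification of $\mathfrak g$ is irreducible. Being traceless, it is semisimple. So either $\mathfrak g=\mathfrak{sl}(n,\mathbb R)$, or $n=3$ and $\mathfrak g$ is conjugate to $\mathfrak{so}(3)$ or $\mathfrak{so}(2,1)$.

Condition G1 excludes $\mathfrak{so}(3)$. In the case $\mathfrak{so}(2,1)$ it makes all spectra real, with $E^a_1$ and $E^a_3$ null vectors. Choose all $v_a=E^a_1$ in the same half of the null cone. The form $\ell_a$ is a multiple of the Lorentz product with $E^a_3$, so it is nonnegative on that half. Then level 1 is orientable, contrary to (i). This proves (ii), which clearly implies (iii).

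Now suppose that level 1 is orientable, with all $p_{ab}>0$. Let $C$ be the convex cone generated by small closed balls about the $v_b$. Every $\ell_a$ is positive on $C\setminus\{0\}$. The projection $P_ax=\ell_a(x)v_a$ therefore maps $C\setminus\{0\}$ into the interior of $C$. By compactness, so does every nearby operator, and its flow preserves $C$ in positive time.

For $\epsilon>0$ the operators $P_a+\epsilon A_a$ have the given frames. Take $\epsilon$ small and adjust the first operator by Lemma 1. The resulting subsystem satisfies the LARC and is not complete.

Reversing time reverses the frames and exchanges the spaces $V$ and $W$. Orientability means that the generators can be chosen with all $v_b\wedge w_a$ of one sign. So an orientable level $n-1$ becomes an orientable level 1, and again (iii) fails. For $n\le3$ there are no other levels, so (iii) implies (i).

The last assertion is Lemma 3. ∎

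For example, let $n=3$. An operator with an attracting cycle on the sphere twists level 1, and one with a repelling cycle twists level 2. This is the situation of Theorem C of [CM].

## 6. The converse. Dimensions four and higher

At the middle levels there is an obstruction which signs do not detect. Take two real frames and a level $k$. Let $D_z$ be the identity on $V^1_k$ and multiplication by $z$ on $W^1_k$. Define the polynomial
$$\phi(z)=\ell_2(D_zv_2).$$

**Lemma 8.** *If $\phi$ has no zero in $(0,1)$, the two frames do not force controllability.*

*Proof.* Let $\sigma_a$ equal $1$ on $V^a_k$ and $-1$ on $W^a_k$. We first show that $R=\sigma_1\sigma_2$ has no negative eigenvalue. Otherwise $\sigma_1x=-\rho\sigma_2x$ for some $\rho>0$ and $x\ne0$. Write $x=v+w$ with $v\in V^1_k$ and $w\in W^1_k$, and put $\kappa=(\rho-1)/(\rho+1)$. Applying $1\pm\sigma_2$ to $x$ gives
$$\kappa v+w\in V^2_k,\qquad v+\kappa w\in W^2_k.$$
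If $\kappa=0$, then G2 gives $x=0$. If $\kappa\ne0$, then $D_{\kappa^2}$ sends the nonzero vector $\kappa v+w$ into $W^2_k$, so $\phi(\kappa^2)=0$. Both cases are impossible.

Hence $R$ has a real principal square root $X$, with spectrum in the open right half-plane. From $\sigma_1R\sigma_1=R^{-1}$ we get $\sigma_1X\sigma_1=X^{-1}$. The operator $\sigma=X^{-1}\sigma_1$ then satisfies
$$\sigma^2=1,\qquad\sigma X\sigma=X^{-1},\qquad\sigma\sigma_1=X^{-1},\qquad\sigma\sigma_2=X.$$

By Lyapunov's theorem there is a positive definite $H$ such that $HX$ has positive definite symmetric part. The same then holds for $HX^{-1}$, and for $\sigma^TH\sigma X=\sigma^THX^{-1}\sigma$. Replacing $H$ by $H+\sigma^TH\sigma$, we may assume that $J=H\sigma$ is symmetric.

Now $J\sigma_1=HX^{-1}$ and $J\sigma_2=HX$ have positive definite symmetric parts. In particular, $x^TJx$ is positive definite on $V^1_k$ and negative definite on $W^1_k$. If each $A_a$ is near $\sigma_a$, this form increases along all trajectories, so no trajectory leads from $V^1_k$ to $W^1_k$. As in Section 5, such operators can be chosen with the given frames and with the LARC. ∎

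We also need to prescribe the signs at the remaining levels. For bases $x,y,f$ of a real space of dimension $r$, put
$$\tau_j=\det(f_1,\dots,f_j,y_{j+1},\dots,y_r)\,\det(x_1,\dots,x_j,f_{j+1},\dots,f_r)\,\det(f),\qquad0<j<r.$$
If $x=y$ is the standard basis, then by (3) the frames $x,f$ are twisted at level $j$ exactly when $\tau_j<0$.

**Lemma 9.** *Fix the bases $x,y$.*

*(i) Any prescribed signs of the $\tau_j$ are attained by some $f$.*

*(ii) Let $V\oplus W$ be a splitting with $V$ complementary to $\langle y_{k+1},\dots,y_r\rangle$ and $W$ complementary to $\langle x_1,\dots,x_k\rangle$, where $0<k<r$. Any prescribed signs of the $\tau_j$, $j\ne k$, are attained with $f_1,\dots,f_k\in V$ and $f_{k+1},\dots,f_r\in W$.*

*Proof.* We use induction on $r$, the case $r=1$ being empty.

For (ii), project $y_{k+1},\dots,y_r$ to $W$ along $V$, and project $x_{k+1},\dots,x_r$ to $W$ along $\langle x_1,\dots,x_k\rangle$. This gives two bases of $W$. For $j>k$, the number $\tau_j$ is the corresponding $\tau_{j-k}$ in $W$, multiplied by $\det_V(f_1,\dots,f_k)^2$ and by a nonzero constant independent of $f$. The levels $j<k$ reduce to $V$ in the same way. So (ii) follows from (i) in smaller dimensions.

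For (i), put $\eta=\det(\,\cdot\,,y_2,\dots,y_r)$ and $\chi=\det(\,\cdot\,,f_2,\dots,f_r)$. Then $\tau_1=\eta(f_1)\chi(x_1)\chi(f_1)$. Choose $f_1$ not parallel to $x_1$, with $\eta(f_1)\ne0$. A hyperplane $\ker\chi$ avoiding $x_1$ and $f_1$ may separate them or not, so $\tau_1$ can have either sign. Now apply (ii) with $k=1$. ∎

**Theorem D.** *For every $n\ge4$ there are two pairs of real frames satisfying G2 such that:*

*(i) each determinant formed from $n$ of the $2n$ eigenvectors has the same sign for both pairs;*

*(ii) the first pair forces controllability and the second does not.*

*Proof.* In both pairs the first frame is the standard basis.

**The splitting of the second frame at level 2.** Put
$$x=(0,2,1,4,5,\dots,n),\qquad y=(1,2,0,4,5,\dots,n),\qquad\omega=(1,\theta,M,1,\dots,1),$$
where $\theta>0$ is a parameter and $M>\sum_{j=4}^nj(j-1)$ is fixed. Let $V$ be spanned by the vectors $(\omega_i)$ and $(\omega_ix_i)$, and let $v$ be their wedge. Let $W$ be the common kernel of the covectors $(1,\dots,1)$ and $y$, and let $\ell$ be their wedge. All Plücker coordinates of $V$ and $W$ are nonzero.

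For $D=\operatorname{diag}(d_i)$, the Cauchy–Binet formula gives
$$\ell(Dv)=\sum_{i<j}c_{ij}d_id_j,\qquad c_{ij}=\omega_i\omega_j(x_j-x_i)(y_j-y_i).\tag{7}$$
Here $c_{13}=-M$, and all other $c_{ij}$ are positive. In particular $\ell(D_zv)=\alpha+\beta z+\gamma z^2$, where
$$\alpha=2\theta,\qquad\beta=-M+2M\theta+\sum_{j=4}^n\bigl(j(j-1)+\theta(j-2)^2\bigr),\qquad\gamma\ge c_{34}=12M,$$
and $\gamma$ does not depend on $\theta$. Since $\ell(v)=\alpha+\beta+\gamma>0$, we have $\mathbb R^n=V\oplus W$. For a second frame with this splitting, $\phi(z)=\ell(D_zv)/\ell(v)$.

The coefficient $\beta$ is negative at $\theta=0$ and increases to zero at some $\theta_1>0$. On $[0,\theta_1]$ the discriminant $\beta^2-4\alpha\gamma$ decreases strictly from a positive to a negative value. Let $\theta_0\in(0,\theta_1)$ be its zero.

**The second frame.** Take $\theta=\theta_0$. Lemma 9 gives bases $f_1,f_2$ of $V$ and $f_3,\dots,f_n$ of $W$ with $\tau_j<0$ for all $j\ne2$. We claim that G2 holds after a small perturbation of these bases inside $V$ and $W$. It is enough to show that no minor of the matrix $f$ vanishes for all choices of the two bases.

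Consider a minor with row set $I$, with $j_1$ columns from $V$ and $j_2$ columns from $W$. The projections of $V$ and $W$ to $\mathbb R^I$ together span $\mathbb R^I$. Since the Plücker coordinates are nonzero, their dimensions are $\min(2,|I|)\ge j_1$ and $\min(n-2,|I|)\ge j_2$. Extend a basis of their intersection to a basis of each, and divide the vectors of the intersection between the two. This gives a basis of $\mathbb R^I$ with $j_1$ vectors from the first projection and $j_2$ from the second. Lifting these vectors makes the minor nonzero, which proves the claim.

Now move $f_1,f_2$ continuously with $V$ as $\theta$ varies near $\theta_0$. All the determinants keep their signs, and all levels other than 2 remain twisted.

**The case $\theta>\theta_0$.** The polynomial $\phi$ has no real zero. By Lemma 8 the pair does not force controllability.

**The case $\theta<\theta_0$.** Now $\phi(z_*)<0$ at $z_*=-\beta/(2\gamma)\in(0,1)$. Let $A_1$ have any eigenvalues $\lambda_1>\dots>\lambda_n$, and choose $t>0$ with $e^{-t(\lambda_2-\lambda_3)}=z_*$.

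Consider the factors $e^{t(\lambda_i+\lambda_j-\lambda_1-\lambda_2)}$. The factor equals $1$ for $(i,j)=(1,2)$ and $z_*$ for $(1,3)$. It is at most $z_*$ for $i\le2<j$, and at most $z_*^2$ for $3\le i<j$. Since $c_{13}$ is the only negative coefficient in (7),
$$e^{-t(\lambda_1+\lambda_2)}\,\ell(e^{tA_1}v)\le\alpha+\beta z_*+\gamma z_*^2<0.$$
As $\ell(v)>0$, condition (5) holds at level 2 with $a=b=2$ and $c=1$, whatever the eigenvalues. At the other levels it holds by Lemma 2. By Lemma 6 the pair forces controllability. ∎
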